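\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Nearly Sharp Bounds on Stable Interpolation by Deep ReLU Neural Networks at Irregularly Spaced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many parameters a deep ReLU network needs to fit labels $\pm1$ at $N$ points in the unit ball of $\mathbb{R}^d$ in a stable way, meaning that rounding errors in the datapoints change the fitted function by at most $\epsilon$. The depth and the weights are unrestricted, and the network may depend discontinuously on the data. When the separation distance is exponentially small and $N\geq d^2$, we show that the optimal number of nonzero parameters is $Nd^{1-1/\lceil 2/\epsilon\rceil}$, up to logarithmic factors. The known order $N$ for unconstrained interpolation is thus the first term of a sequence $N,\ Nd^{1/2},\ Nd^{2/3},\dots$. In high dimensions it can be attained only if rounding errors are allowed to move a prediction by the full distance between the labels. As an application of the method, we show that interpolation with nearly optimal robustness radius takes $\Theta(Nd)$ parameters.
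\end{abstract}

\section{Introduction}
The size of the smallest neural network which can fit $N$ arbitrary datapoints is one of the oldest measures of expressive power \cite{baum}. It is also closely tied to the approximation rates of deep networks \cite{yarotsky2018,siegel-sobolev}. For irregularly spaced data this size is known to be proportional to $N$, but the networks which attain it react violently to tiny changes in the data. In this work we determine the cost of limiting that reaction.

We first fix notation. Let $\sigma(t)=\max(0,t)$. A ReLU network with $U$ neurons is given by the recursion
\begin{equation}\label{network}
    z_j(x)=\beta_j+w_j\cdot x+\sum_{l<j}\gamma_{jl}\,\sigma(z_l(x)),\qquad j=1,\dots,U+1,
\end{equation}
and it computes the function $f=z_{U+1}$ on $\mathbb{R}^d$. Its parameters are the numbers $\beta_j$ and $\gamma_{jl}$ and the entries of the vectors $w_j$. We write $\Sigma_P$ for the set of functions computed by networks with at most $P$ nonzero parameters. This set contains all fully connected networks with $P$ parameters, of any depth.

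We denote the Euclidean and maximum norms by $|\cdot|$ and $|\cdot|_\infty$, and the closed Euclidean ball by $B(x,r)$. Unless stated otherwise, $C$ is an absolute constant which may change between occurrences. The labels will be $y\in\{\pm1\}^N$, and the datapoints will range over
\begin{equation}
    \mathcal{X}_N=\{X=(x_1,\dots,x_N)\in(\mathbb{R}^d)^N:\ |x_i|\leq1,\ |x_i-x_j|\geq\delta\text{ for }i\neq j\}.
\end{equation}

If $\delta^{-1}$ is polynomial in $N$, then the bit-extraction technique \cite{bartlett} allows interpolation with about $\sqrt{N}$ parameters beyond the input layer. This was shown by Vardi, Yehudai and Shamir \cite{vardi}, following \cite{park}; see \cite{yang} for the trade-off between width and depth. At the other extreme, Sontag \cite{sontag} proved that an architecture which fits all sets of $N$ distinct points has at least $(N-1)/2$ parameters. Siegel \cite{siegel}, whose paper is our starting point, proved that $N/6$ parameters are already necessary when $\delta<e^{-CN}$.

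The matching upper bound $O(N+d)$ comes from choosing a direction along which the datapoints are distinct and interpolating in one dimension. As the data move, this direction must sometimes be replaced by another one. When that happens, an arbitrarily small change in the data can turn a prediction of $+1$ into a prediction of $-1$. Placing a small cubical bump at each datapoint avoids the problem, but takes on the order of $Nd$ parameters. We will show what lies between these two constructions.

An \emph{interpolation scheme} in $\Sigma_P$ is an arbitrary map which assigns a function $f_{X,y}\in\Sigma_P$ to each $X\in\mathcal{X}_N$ and $y\in\{\pm1\}^N$. We call it \emph{$(\epsilon,h)$-stable} if
\begin{align}
    f_{X,y}(x)&=y_i&&\text{whenever }|x-x_i|\leq h,\label{fit}\\
    \sup_{|x|\leq1}|f_{X,y}(x)-f_{X',y}(x)|&\leq\epsilon&&\text{whenever }\max_i|x_i-x_i'|\leq h.\label{stable}
\end{align}
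Here $h\ll\delta$ is the precision to which the data are known. The first condition says that errors of size $h$ do not spoil the fit, and the second that they change no prediction by more than $\epsilon$. The weights, and even the graph of the network, may depend on the data in any way. Outputs can be truncated to $[-1,1]$, so \eqref{stable} is a real restriction exactly when $\epsilon<2$. Our main result is the following lower bound.

\begin{theorem}\label{main-theorem}
    There is an absolute constant $C$ with the following property. Let $d,N,k\geq2$ be integers and let $0<\epsilon<2/(k-1)$. Suppose that $\delta<e^{-CdN}$ and $h\geq\delta^{5/4}$. If there is an $(\epsilon,h)$-stable interpolation scheme in $\Sigma_P$, then
    \begin{equation}
        P\geq\frac{N\,d^{1-1/k}}{C\log d}.
    \end{equation}
\end{theorem}

Note that $h$ may be exponentially smaller than $\delta$. The case $k=2$ shows that every nontrivial amount of stability, even $\epsilon=1.99$, costs a factor of about $\sqrt d$. One might suspect that the integer $k$ is an artifact of the proof. Our second result shows that each of these exponents is correct.

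\begin{theorem}\label{upper-theorem}
    Let $d,N\geq2$ and $k\geq1$ be integers and let $\delta>0$. There is a $(2/k,h)$-stable interpolation scheme in $\Sigma_P$ with
    \begin{equation}
        P\leq C\left(kN d^{1-1/k}\log^3N+d^2\log^2N\right),\qquad h\geq k^{-1}(dN)^{-Cd^2N}\,\delta.
    \end{equation}
\end{theorem}

Together the two theorems determine the cost of stability at irregularly spaced data.

\begin{corollary}
    Let $0<\epsilon<2$ and $k=\lceil2/\epsilon\rceil$. There is a constant $C_\epsilon$, depending only on $\epsilon$, such that the following holds. If $d\geq2$, $N\geq d^2$ and $\delta<(dN)^{-C_\epsilon d^2N}$, then the smallest $P$ for which there is an $(\epsilon,\delta^{5/4})$-stable scheme in $\Sigma_P$ satisfies
    \begin{equation}
        \frac{Nd^{1-1/k}}{C_\epsilon\log d}\leq P\leq C_\epsilon\,Nd^{1-1/k}\log^3N.
    \end{equation}
\end{corollary}
\begin{proof}
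    We have $2/k\leq\epsilon<2/(k-1)$, so Theorem \ref{main-theorem} gives the first inequality. For $C_\epsilon$ large, the radius $h$ in Theorem \ref{upper-theorem} is at least $\delta^{5/4}$. Stability persists when $h$ is decreased or $\epsilon$ is increased, which gives the second inequality.
\end{proof}

The exponent of $d$ is therefore a step function of $\epsilon$. Up to logarithms its first values are as follows, where the first column is the unconstrained problem of \cite{siegel}.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Allowed change & $\epsilon\geq2$ & $1\leq\epsilon<2$ & $2/3\leq\epsilon<1$ & $1/2\leq\epsilon<2/3$\\
Parameters & $N$ & $Nd^{1/2}$ & $Nd^{2/3}$ & $Nd^{3/4}$\\
\bottomrule
\end{tabular}
\end{center}

We remark that the irregular spacing is essential. Fix $d$ and $\epsilon\leq 2$, and let $\phi$ be a smooth function which equals $2$ on $B(0,1/4)$ and vanishes outside $B(0,1/3)$. The function $\sum_iy_i\phi((x-x_i)/\delta)$ has norm $O(N^{1/q}\delta^{d/q-d})$ in the Sobolev space $W^d(L_q)$. For each $q>1$, the unit ball of this space on a cube is approximated uniformly by $\Sigma_P$ with error $O(P^{-2})$ \cite{siegel-sobolev}. Approximating to within $\epsilon/4$ and truncating to $[-1,1]$ gives a stable scheme with $h$ proportional to $\delta$. Taking $q$ close to $1$, we see that $N^{1/2+o(1)}$ parameters suffice when $\delta^{-1}$ is polynomial in $N$.

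Related lower bounds are known under other hypotheses. A theorem of Boltyanskii, Ryshkov and Shashkin states that a \emph{linear} space of continuous functions on $\mathbb{R}^d$ which interpolates all real values at every $2n$ points has dimension at least $(d+1)n$ (see \cite{blz}, Theorem 2.8). For nonlinear methods, the Borsuk--Ulam theorem gives lower bounds when the parameters are selected \emph{continuously} \cite{dhm,yarotsky2024}. Neither applies to a stable scheme, which may take only finitely many values. The law of robustness of Bubeck and Sellke \cite{bubeck} shows that about $Nd$ parameters are needed to fit noisy random data with a bounded Lipschitz constant, provided the weights are polynomially bounded. The restriction on the weights is removed for two-layer networks in \cite{shmalo}. Theorem \ref{main-theorem} bounds neither the weights, nor the depth, nor the Lipschitz constant. To our knowledge, no lower bound beyond order $N+d$ was previously available in this setting.

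Finally, our method also applies to robust memorization, where \eqref{stable} is dropped and \eqref{fit} is required with $h$ close to its largest possible value $\delta/2$. For this problem the VC-dimension gives the lower bound $\Omega(\sqrt{Nd})$ \cite{li}. Kim, Moon and Yun \cite{kim} proved $\Omega(\sqrt{Nd}+d\min(N,d))$ for fully connected networks, and explained why their shattering argument does not go beyond $\sqrt{Nd}$. We obtain the correct order when the radius is very nearly optimal.

\begin{theorem}\label{robust-theorem}
    There is an absolute constant $C$ with the following property. Let $d,N\geq2$, $0<\delta\leq1/(3N)$ and $0<\kappa<e^{-CdN}$. Suppose that for all $X\in\mathcal{X}_N$ and $y\in\{\pm1\}^N$ some $f\in\Sigma_P$ equals $y_i$ on $B(x_i,(1-\kappa)\delta/2)$ for every $i$. Then
    \begin{equation}
        P\geq Nd/12.
    \end{equation}
\end{theorem}

The nearest neighbor rule shows that $O(Nd)$ parameters suffice for every $\kappa>0$. It is obtained by truncating a large multiple of
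$$\max_{y_i=1}\,(2x\cdot x_i-|x_i|^2)-\max_{y_i=-1}\,(2x\cdot x_i-|x_i|^2).$$

We do not know whether the logarithms in Theorems \ref{main-theorem} and \ref{upper-theorem} can be removed, or whether Theorem \ref{main-theorem} holds for every $h>0$. It is also open whether Theorem \ref{upper-theorem} holds for fully connected networks when zero weights are counted.

Theorem \ref{main-theorem} is proved in Section \ref{main-section} and Theorem \ref{upper-theorem} in Section \ref{upper-section}. Section \ref{robust-section} derives Theorem \ref{robust-theorem} from the first lemma of Section \ref{main-section}.

\section{Proof of the Main Result}\label{main-section}
As in \cite{siegel}, we use close pairs of points with opposite labels, and we compare the number of possible positions of the pairs with Warren's bound on sign patterns. Plain interpolation forces a network to record only one coordinate of each pair. We will show that, for a stable scheme, about $d^{1/k}\log d$ of its networks together record all $d$ coordinates of half of the pairs.

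We begin by describing the sets on which a network bends. After deleting or adding neurons whose parameters all vanish, each $f\in\Sigma_P$ has a representation \eqref{network} with $U=P$, and we fix one. For $s\in\{0,1\}^P$, define $z_j^s$ by \eqref{network} with $\sigma(z_l)$ replaced by $s_lz_l^s$. This is an affine function of $x$ whose coefficients are polynomials of degree at most $P+1$ in the parameters. For $t\in\mathbb{R}$ consider the polyhedron
\begin{equation}\label{polyhedron}
    \mathcal{P}(s,t)=\{x:\ (2s_j-1)z_j^s(x)\geq0\text{ for }j\leq P,\ \ z^s_{P+1}(x)\geq t\}.
\end{equation}
Induction on $j$ shows that $z_j=z_j^s$ on this set, and hence that
$$\{x:f(x)\geq t\}=\bigcup_s\mathcal{P}(s,t).$$

Fix $k$ levels $t_1,\dots,t_k$. A \emph{flat} of $f$ is a nonempty affine subspace obtained from some $\mathcal{P}(s,t_l)$ by turning some of the inequalities into equations and dropping the others. In particular, $\mathbb{R}^d$ is a flat. We write $\Pi_F$ for the orthogonal projection onto the space of vectors normal to a flat $F$.

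We will use two elementary facts about the point $q$ of $\mathcal{P}=\mathcal{P}(s,t_l)$ closest to a given point $b$:
\begin{equation}\label{projection}
    (b-q)\cdot(x-q)\leq0\text{ for all }x\in\mathcal{P},\qquad b-q\text{ is normal to a flat containing }q.
\end{equation}
For the second, take the flat defined by the inequalities which are equalities at $q$. A neighborhood of $q$ in this flat lies in $\mathcal{P}$.

The first lemma limits the information which can be read off from the flats of a few networks. Fix points $b_1,\dots,b_n\in\mathbb{R}^d$, a number $\eta>0$ and an integer $K\geq1$. We say that $(p_1,\dots,p_n)\in(\mathbb{R}^d)^n$ is \emph{encoded} if there are $f_1,\dots,f_K\in\Sigma_P$ such that each $p_i$ is the minimizer of
\begin{equation}\label{decode}
    x\mapsto\eta|x-b_i|^2+\sum_{F\in\mathcal{F}_i}\dist(x,F)^2,
\end{equation}
for some list $\mathcal{F}_i$ consisting of $d$ flats of each of $f_1,\dots,f_K$. Repetitions are allowed.

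\begin{lemma}\label{counting-lemma}
    Suppose that $1\leq KP\leq dn$. For every $r>0$ and every integer $T\geq1$, the encoded tuples with $\max_i|p_i-b_i|\leq r$ can be covered by at most
    \begin{equation}
        k^{Kdn}\left(e^{C_0dn}\,T\right)^{KP}
    \end{equation}
    axis-parallel cubes of side $r/T$ in $\mathbb{R}^{dn}$, where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
    We first fix the discrete data. For each network, choose $P$ positions outside of which its parameters vanish. There are at most $(P+d+1)^{2KP}$ choices in total, and they leave a vector $\theta\in\mathbb{R}^{KP}$ of free parameters. For each of the $Kdn$ flats, choose $s$, the level, and a set of defining equations, which we may take to have linearly independent gradients. There are at most $(k2^{2P+1})^{Kdn}$ such choices.

    Each flat now has the form $F=\{x:M_Fx+m_F=0\}$, where $M_F$ has independent rows. The entries of $M_F$ and $m_F$ are fixed polynomials in $\theta$ of degree at most $2P$. The minimizer $p$ of \eqref{decode}, together with auxiliary vectors $\zeta_F$, is the unique solution of the square linear system
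    \begin{equation}
        \eta(p-b_i)+\sum_{F\in\mathcal{F}_i}M_F^T\zeta_F=0,\qquad M_FM_F^T\zeta_F=M_Fp+m_F\quad(F\in\mathcal{F}_i).
    \end{equation}
    This system has at most $2Kd^2$ unknowns, and its entries have degree at most $4P$. By Cramer's rule, each coordinate of $p$ equals $g(\theta)/\Delta(\theta)$, where $g$ and $\Delta$ are fixed polynomials of degree at most $8d^2KP$ and $\Delta(\theta)\neq0$. Its position relative to a number $a$ is determined by the sign of $\Delta(g-a\Delta)$.

    Let $a$ range over the corresponding coordinate of $b_i$ plus $jr/T$, for integers $|j|\leq T$. Then the signs of $M=(2T+1)dn$ polynomials of degree at most $D=16d^2KP$ determine a cube of side $r/T$ which contains $(p_1,\dots,p_n)$.

    Warren's theorem \cite{warren}, in the form given in \cite{goldberg}, states that $M\geq m$ polynomials of degree at most $D$ in $m$ real variables take at most $(8eDM/m)^m$ sign patterns in $\{-1,0,1\}^M$. With $m=KP$, the total number of cubes is therefore at most
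    $$
        (P+d+1)^{2KP}\,(k2^{2P+1})^{Kdn}\,(384e\,d^3nT)^{KP}.
    $$
    Since $P+d+1\leq3dn$, this gives the claim.
\end{proof}

For the rest of this section we set
\begin{equation}
    h=\delta^{5/4},\qquad\rho=\delta^{3/4},\qquad t_l=1-(l-1)\epsilon\quad(l=1,\dots,k).
\end{equation}
We summarize the behavior of $f\in\Sigma_P$ near a point $c$ by a matrix. Let $\mathcal{N}$ be the compact set of unit vectors which are normal to some flat of $f$ meeting $B(c,\rho)$. Choose from $\mathcal{N}$ a basis of its span with maximal volume. Every vector in $\mathcal{N}$ then has coefficients in $[-1,1]$ with respect to this basis. For each basis vector choose a flat meeting $B(c,\rho)$ to which it is normal, and pad this list to $F_1,\dots,F_d$ with copies of $\mathbb{R}^d$. Put
\begin{equation}\label{matrix}
    A(f,c)=\delta I+\Pi_{F_1}+\cdots+\Pi_{F_d}.
\end{equation}
The Cauchy--Schwarz inequality gives
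\begin{equation}\label{normal-bound}
    (a\cdot\xi)^2\leq d\,\xi^TA(f,c)\xi\qquad\text{for all }a\in\mathcal{N},\ \xi\in\mathbb{R}^d.
\end{equation}

If $\xi^TA(f,c)\xi$ is small, one can move almost exactly by $\xi$ without leaving $\{f\geq t_l\}$. The next lemma says that $k$ such moves cannot connect two points with different labels.

\begin{lemma}\label{path-lemma}
    Let $c,w\in\mathbb{R}^d$ and $f_1,\dots,f_k\in\Sigma_P$. Suppose that $f_1(c)\geq1$, that $|f_{l+1}-f_l|\leq\epsilon$ on $B(c,\rho)$ for $l<k$, and that $f_k<t_k$ on $B(c+w,h/2)$. Then the matrices $A_l=A(f_l,c)$ satisfy
    \begin{equation}
        w^T\left(A_1^{-1}+\cdots+A_k^{-1}\right)^{-1}w\geq\frac{h^2}{4dk}.
    \end{equation}
\end{lemma}
\begin{proof}
    Suppose not. Let $\zeta=(\sum_lA_l^{-1})^{-1}w$ and $\xi_l=A_l^{-1}\zeta$. Then $\sum_l\xi_l=w$ and $\sum_l\xi_l^TA_l\xi_l=w\cdot\zeta<h^2/(4dk)$. By Cauchy--Schwarz and $A_l\succeq\delta I$,
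    \begin{equation}\label{small-steps}
        \sum_{l=1}^k(\xi_l^TA_l\xi_l)^{1/2}<\frac{h}{2\sqrt d},\qquad\sum_{l=1}^k|\xi_l|\leq\frac{h}{\sqrt\delta}=\rho.
    \end{equation}

    We construct points $q_0=c,q_1,\dots,q_k$. Assume that $f_l(q_{l-1})\geq t_l$, which holds for $l=1$. Choose a polyhedron $\mathcal{P}(s,t_l)$ of $f_l$ containing $q_{l-1}$, and let $q_l$ be its closest point to $q_{l-1}+\xi_l$. Then $f_l(q_l)\geq t_l$. Projection onto a convex set does not increase distances, so $|q_l-q_{l-1}|\leq|\xi_l|$, and $q_l\in B(c,\rho)$ by \eqref{small-steps}. If $l<k$, it follows that $f_{l+1}(q_l)\geq t_l-\epsilon=t_{l+1}$, so the construction continues.

    Let $\nu_l=q_{l-1}+\xi_l-q_l$ be the error in step $l$. The first part of \eqref{projection}, with $x=q_{l-1}$, gives $|\nu_l|^2\leq\nu_l\cdot\xi_l$. If $\nu_l\neq0$, the second part allows us to apply \eqref{normal-bound} to $a=\nu_l/|\nu_l|$. Thus in all cases
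    $$|\nu_l|\leq\sqrt d\,(\xi_l^TA_l\xi_l)^{1/2}.$$
    By \eqref{small-steps} we get $|q_k-c-w|\leq\sum_l|\nu_l|<h/2$. Since $f_k(q_k)\geq t_k$, this contradicts the last hypothesis.
\end{proof}

We also need the matrix Chernoff inequalities (\cite{tropp}, Theorem 1.1, which goes back to \cite{ahlswede}). Let $Y$ be a sum of independent random symmetric $d\times d$ matrices, each with eigenvalues in $[0,1]$, and suppose that $\mathbb{E}Y=\mu I$. Then
\begin{equation}\label{chernoff}
    \mathbb{P}(\lambda_{\max}(Y)\geq t)\leq d\left(\frac{e\mu}{t}\right)^t\quad(t\geq\mu),\qquad
    \mathbb{P}(\lambda_{\min}(Y)\leq\mu/2)\leq d\,e^{-\mu/8}.
\end{equation}
To apply them we will change coordinates by a fixed point equation, in the spirit of the normalizations of Tyler \cite{tyler} and Forster \cite{forster}.

\begin{proof}[Proof of Theorem \ref{main-theorem}]
We may assume that $h=\delta^{5/4}$. We may also assume that $k\leq d$, since decreasing $k$ preserves the hypotheses and $d^{1/d}\leq2$. Set
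\begin{equation}
    n=\lfloor N/2\rfloor,\qquad\alpha=\tfrac18d^{-1/k},\qquad K=\lceil8\alpha^{-1}\log(2d)\rceil\leq Cd^{1/k}\log d.
\end{equation}
It suffices to prove that $KP>dn/4$. Below, ``$\delta$ is small'' refers to the assumption $\delta<e^{-CdN}$ with $C$ sufficiently large.

\emph{The datasets.} Let $e_1$ be the first coordinate vector, and put $b_i=\frac{i}{2n}e_1$ and $a=1/(8n\sqrt d)$. Fix arbitrary points
\begin{equation}\label{centers}
    c_i\in b_i+(0,a]^d,\qquad i=1,\dots,n,
\end{equation}
and put $u_i=b_i-c_i$, so that $0<|u_i|\leq1/(8n)$. Let $V$ be the product of the closed hemispheres $\{v_i:|v_i|=1,\ v_i\cdot u_i\geq0\}$. For $v\in V$, let $X(v)$ consist of the points $c_i$ with label $+1$ and the points $c_i+2\delta v_i$ with label $-1$. If $N$ is odd, add the point $-e_1$ with label $+1$. Since $\delta$ is small, $X(v)\in\mathcal{X}_N$ and the balls $B(c_i,\rho)$ lie in the unit ball.

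Choose finitely many points $v^j\in V$ and a continuous partition of unity $(\varphi_j)$ on $V$ such that $\varphi_j(v)>0$ implies $2\delta\max_i|v_i-v_i^j|\leq h/2$. Let $f^j$ be the network which the scheme assigns to $X(v^j)$, and write $A_{ij}=A(f^j,c_i)$. Note that $\delta I\preceq A_{ij}\preceq(d+1)I$. If $\varphi_j(v)>0$ and $\varphi_{j'}(v)>0$, then stability gives, for every $i$,
\begin{equation}\label{active}
    f^j(c_i)=1,\qquad|f^j-f^{j'}|\leq\epsilon\text{ on }B(c_i,\rho),\qquad f^j<t_k\text{ on }B(c_i+2\delta v_i,h/2).
\end{equation}
The last statement holds because $f^j=-1$ on that ball and $(k-1)\epsilon<2$.

\emph{A fixed point.} Let $\vartheta=(1-\alpha)/\alpha$, and let $\mathcal{S}$ be the compact convex set of symmetric matrices $S$ with $\vartheta\delta I\preceq S\preceq\vartheta(d+1)I$. Define a continuous map on $V\times\mathcal{S}^n$ by
\begin{equation}\label{fixed-point}
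    v_i'=\frac{S_i^{-1}u_i}{|S_i^{-1}u_i|},\qquad S_i'=\frac1\alpha\sum_j\varphi_j(v)\left(A_{ij}^{-1}+S_i^{-1}\right)^{-1}.
\end{equation}
We have $v_i'\cdot u_i>0$. We also have $S_i'\in\mathcal{S}$, because inversion reverses the order of positive definite matrices and $(1+\vartheta^{-1})^{-1}=\alpha\vartheta$. The set $V\times\mathcal{S}^n$ is homeomorphic to a compact convex set, so Brouwer's theorem gives a fixed point $(v,S_1,\dots,S_n)$.

From now on, random indices $j$ are drawn independently with probabilities $\varphi_j(v)$. Put
$$\tilde A_{ij}=S_i^{-1/2}A_{ij}S_i^{-1/2},\qquad Y_{ij}=(\tilde A_{ij}^{-1}+I)^{-1}.$$
The second equation in \eqref{fixed-point} says that $\mathbb{E}Y_{ij}=\alpha I$. Diagonalizing $\tilde A_{ij}$, we also see that
\begin{equation}\label{order}
    0\preceq Y_{ij}\preceq I,\qquad\tilde A_{ij}\succeq Y_{ij},\qquad\tilde A_{ij}^{-1}\succeq I-Y_{ij}.
\end{equation}

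\emph{Sampling $k$ networks.} Fix $i$ and draw $j_1,\dots,j_k$. We apply the first bound in \eqref{chernoff} to $\sum_lY_{ij_l}$, with $\mu=k\alpha$ and $t=k-1/d\geq3k/4$. Since $e\mu/t\leq\frac12d^{-1/k}$, the probability there is at most $2^{-t}d^{1/(dk)}<1$. So for some outcome we have $\sum_lY_{ij_l}\preceq(k-1/d)I$. By \eqref{order} this implies $\sum_l\tilde A_{ij_l}^{-1}\succeq d^{-1}I$, that is,
$$\Big(\sum_{l=1}^kA_{ij_l}^{-1}\Big)^{-1}\preceq dS_i.$$
In view of \eqref{active}, Lemma \ref{path-lemma} applies to these $k$ networks with $c=c_i$ and $w=2\delta v_i$. It yields
$$v_i^TS_iv_i\geq\frac{h^2}{16d^2k\delta^2}\geq\frac{\delta^{1/2}}{16d^3}.$$
The first equation in \eqref{fixed-point} says that $u_i$ is a multiple of $S_iv_i$. Hence, for every $i$,
\begin{equation}\label{u-bound}
    u_i^TS_i^{-1}u_i=\frac{(u_i\cdot v_i)^2}{v_i^TS_iv_i}\leq16d^3\delta^{-1/2}.
\end{equation}

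\emph{Sampling $K$ networks.} Now draw new indices $j_1,\dots,j_K$, the same for all $i$. We have $K\alpha\geq8\log(2d)\geq2$. So by the second bound in \eqref{chernoff}, each $i$ satisfies $\sum_lY_{ij_l}\succeq I$ with probability at least $1/2$. Fix an outcome for which this holds for all $i$ in a set $J$ of size at least $n/2$. By \eqref{order},
\begin{equation}\label{cover}
    \sum_{l=1}^KA_{ij_l}\succeq S_i\qquad\text{for }i\in J.
\end{equation}

\emph{Recovering the points.} Take $\eta=\delta^{2/3}$, which exceeds $K\delta$ since $\delta$ is small. For $i\in J$, let $\mathcal{F}_i$ be the list of the $Kd$ flats used in \eqref{matrix} to define $A_{ij_1},\dots,A_{ij_K}$. For $i\notin J$, let $\mathcal{F}_i$ consist of copies of $\mathbb{R}^d$. The resulting encoded tuple has $p_i=b_i$ for $i\notin J$.

Let $i\in J$ and put $H=\eta I+\sum_{F\in\mathcal{F}_i}\Pi_F$. Then $H\succeq\eta I$, and $H\succeq S_i$ by \eqref{cover}. Choose a point $x_F\in F\cap B(c_i,\rho)$ in each flat. The gradient of \eqref{decode} vanishes at $p_i$, which means that
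$$H(p_i-c_i)=\eta u_i+\sum_{F\in\mathcal{F}_i}\Pi_F(x_F-c_i).$$
By \eqref{u-bound},
$$|\eta H^{-1}u_i|^2\leq\eta\,u_i^TH^{-1}u_i\leq\eta\,u_i^TS_i^{-1}u_i\leq16d^3\delta^{1/6}.$$
Let $T=\lfloor\delta^{-1/13}\rfloor$. Since $\rho/\eta=\delta^{1/12}$ and $\delta$ is small, we conclude that
\begin{equation}\label{recovered}
    |p_i-c_i|\leq(4d^{3/2}+Kd)\,\delta^{1/12}\leq1/T\qquad\text{for }i\in J.
\end{equation}

\emph{Counting.} Suppose that $KP\leq dn/4$, and take the cubes provided by Lemma \ref{counting-lemma} with $r=1$. We have shown that every tuple $(c_i)$ in \eqref{centers} satisfies \eqref{recovered} for some $J$ with $|J|\geq n/2$ and some $(p_i)$ in one of these cubes. For a given $J$ and a given cube, such tuples lie in a box of volume at most $(3/T)^{dn/2}$. Comparing volumes, we get
\begin{equation}
    a^{dn}\leq2^n\,k^{Kdn}\left(e^{C_0dn}T\right)^{dn/4}(3/T)^{dn/2}.
\end{equation}
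Taking roots gives $T^{1/4}\leq4a^{-1}k^Ke^{C_0dn/4}$. Since $2\leq k\leq d$, we have $K\log k\leq C\sqrt d\log^2d\leq Cd$, and therefore $\log T\leq CdN$. This is false when the constant in the assumption on $\delta$ is large enough. Hence $KP>dn/4$, as required.
\end{proof}

We remark that \eqref{fit} is needed away from the datapoints only to locate the thresholds exactly. Suppose that it is replaced by the plain condition $f_{X,y}(x_i)=y_i$. Applying \eqref{stable} after moving one negative point shows that $f^j\leq-1+\epsilon$ on the last ball in \eqref{active}. So \eqref{active}, and with it Theorem \ref{main-theorem}, still holds for $\epsilon<2/k$.

\section{Proof of the Upper Bound}\label{upper-section}
To prove Theorem \ref{upper-theorem} we construct $k$ interpolants $G_1,\dots,G_k$ with values in $[0,1]$. None of them need be stable. However, $G_l$ for one dataset will lie below $G_{l+1}$ for every nearby dataset, and this makes their average stable.

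We first need a short fixed list of low-dimensional projections which can tell the datapoints apart. Let $m=\lfloor\log_2N\rfloor+2$, and let $Q$ be the power of two with $2dm\leq Q<4dm$. Let $p_x$ be the polynomial of degree less than $d$ with coefficient vector $x\in\mathbb{R}^d$, and define
\begin{equation}
    \pi_ax=\left(p_x(a),p_x'(a),\dots,p_x^{(m-1)}(a)\right)\in\mathbb{R}^m,\qquad a=1,\dots,Q.
\end{equation}
The matrix of $\pi_a$ has integer entries of size at most $Q^d$. The first half of the following proof is the argument of Kalev and Ta-Shma \cite{kalev} for expanders based on multiplicity codes, carried out over the reals.

\begin{lemma}\label{isolation-lemma}
    Let $\gamma^{-1}=4d\,(dN)!\,Q^{d^2N}$. For each $X\in\mathcal{X}_N$ there are $s(i)\in\{1,\dots,m\}$ and $a(i)\in\{1,\dots,Q\}$, $i=1,\dots,N$, such that
    \begin{equation}\label{isolation}
        |\pi_{a(i)}(x_i-x_j)|_\infty\geq\gamma\delta\qquad\text{whenever }j\neq i\text{ and }s(j)\geq s(i).
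    \end{equation}
\end{lemma}
\begin{proof}
    We first show that, for any $N$ distinct points of $\mathbb{R}^d$, the left side of \eqref{isolation} can be made nonzero. Write $p_i=p_{x_i}$. Consider polynomials $R(t,Z_0,\dots,Z_{m-1})$ of degree less than $dm$ in $t$ and degree at most one in each $Z_r$. They form a space of dimension $dm2^m>2dmN$. The univariate polynomial
    $$R[p_i](t)=R\big(t,p_i(t),\dots,p_i^{(m-1)}(t)\big)$$
    has degree less than $2dm$ and depends linearly on $R$. Hence there is an $R_0\neq0$ with $R_0[p_i]=0$ for all $i$.

    As long as $R_{s-1}$ involves one of the variables $Z_r$, take the largest such $r$ and write
    \begin{equation}\label{chain}
        R_{s-1}=R_sZ_r+\hat R_s,
    \end{equation}
    where $R_s\neq0$ and $\hat R_s$ involve only $t,Z_0,\dots,Z_{r-1}$. After at most $m$ steps we reach a nonzero polynomial in $t$ alone. We may therefore define $s(i)\in\{1,\dots,m\}$ as the least $s$ with $R_s[p_i]\neq0$. This polynomial has degree less than $Q$, so it is nonzero at some $a(i)\in\{1,\dots,Q\}$.

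    Suppose that $s(j)\geq s=s(i)$ and $\pi_{a(i)}x_j=\pi_{a(i)}x_i$. Then $R_{s-1}[p_i]=R_{s-1}[p_j]=0$. By \eqref{chain}, both $p_i$ and $p_j$ solve the differential equation $p^{(r)}=-\hat R_s[p]/R_s[p]$ near $a(i)$. They have the same initial values, and the denominator does not vanish at these values. Uniqueness for ordinary differential equations gives $p_i=p_j$; for $r=0$ this is immediate. Thus $j=i$.

    Now let $X\in\mathcal{X}_N$, and let $\mathcal{G}$ be the set of triples $(i,j,a)$ with $i\neq j$ and $|\pi_a(x_i-x_j)|_\infty<\gamma\delta$. Stacking the vectors $\pi_a(x_i-x_j)$ for these triples gives a vector $MX$, where $M$ is an integer matrix with $dN$ columns and entries of size at most $Q^d$. Cramer's rule, applied to a nonsingular square submatrix of maximal size, gives a solution of $ME=MX$ with
    $$|E|_\infty\leq(dN)!\,Q^{d^2N}\gamma\delta=\delta/(4d).$$
    (If $\mathcal{G}$ is empty, take $E=0$.) The points of $\tilde X=X-E$ are then distinct, and $\pi_a\tilde x_i=\pi_a\tilde x_j$ for all $(i,j,a)\in\mathcal{G}$. Choose $s(i)$ and $a(i)$ for $\tilde X$ as above. None of the triples $(i,j,a(i))$ in \eqref{isolation} can belong to $\mathcal{G}$, which proves the lemma.
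\end{proof}

In the construction below, each point reads only a small part of the list of projections. For $k=2$ it reads one entire block of the list and one element of each block. A similar pattern appears in the triangulations of projective space in \cite{aak}.

\begin{proof}[Proof of Theorem \ref{upper-theorem}]
The ranks $s(i)$ may change abruptly with the data, so we replace them by scores. Set $\mu_i^0=0$, and for $s=1,\dots,m$ define
\begin{equation}\label{scores}
    \mu_{i,a}^s=\min_{j\neq i}\max\left\{|\pi_a(x_i-x_j)|_\infty,\ \tfrac12\mu_j^{s-1}\right\},\qquad\mu_i^s=\max_a\mu_{i,a}^s.
\end{equation}
By induction on $s$ we have $\mu_i^s\geq2^{-s}\gamma\delta$ whenever $s\geq s(i)$. Indeed, take $a=a(i)$, and use the first term in the maximum if $s(j)\geq s(i)$ and the second term otherwise. Put
\begin{equation}
    \tau=2^{-m-1}\gamma\delta,\qquad\omega=\frac{\tau}{k+2},\qquad h=\frac{\omega}{2dQ^d}.
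\end{equation}
Then $\mu_i^m\geq2\tau$ for every $i$, and $h$ satisfies the bound in the theorem. Moving a point by at most $h$ moves each of its projections by at most $\omega/2$ in the maximum norm. So by \eqref{scores}, moving every datapoint by at most $h$ changes each score by at most $\omega$.

\emph{The networks.} For $l=1,\dots,k$ define
\begin{equation}
    V_{i,l}^s=\{a:\mu_{i,a}^s\geq2\tau-l\omega\},\qquad
    \phi_{i,a,l}(x)=\min\left\{1,\ \sigma\!\left(l+1-\omega^{-1}|\pi_a(x-x_i)|_\infty\right)\right\}.
\end{equation}
For $l=0,\dots,k$, let $\mathcal{T}_l$ be the partition of $\{1,\dots,Q\}$ into $2^{\lfloor(l/k)\log_2Q\rfloor}$ intervals of equal length. Each block of $\mathcal{T}_{l-1}$ is a union of at least $Q^{1/k}/2$ blocks of $\mathcal{T}_l$.

Given $i$, $s$ and $l$, choose in every block $J\in\mathcal{T}_{l-1}$ which meets $V_{i,l}^s$ one block $J^*\in\mathcal{T}_l$ which also meets $V_{i,l}^s$. The choice is arbitrary. With the convention that an empty maximum is $0$, let
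\begin{equation}\label{gadget}
    g_{i,l}^s=\max_{\substack{J\in\mathcal{T}_{l-1}\\J\cap V_{i,l}^s\neq\emptyset}}\ \min_{a\in J^*}\phi_{i,a,l}.
\end{equation}
We combine these functions so that small values of $s$ take priority. Let $G_l^{m+1}=0$, and for $s=m,\dots,1$ let
\begin{equation}\label{priority}
    G_l^s=\max\left\{\max_{y_i=1}g_{i,l}^s,\ \min\Big\{1-\max_{y_i=-1}g_{i,k+1-l}^s,\ G_l^{s+1}\Big\}\right\}.
\end{equation}
All of these functions take values in $[0,1]$. Finally, put $G_l=G_l^1$ and
\begin{equation}
    f_{X,y}=-1+\frac2k\sum_{l=1}^kG_l.
\end{equation}

\emph{The number of parameters.} A real number $t$ can be stored in two neurons as $\sigma(t)-\sigma(-t)$. The maximum or minimum of two stored numbers can then be computed and stored with $O(1)$ parameters. Computing all of the $\pi_ax$ takes $O(dQm)$ parameters, and each $\phi_{i,a,l}$ takes a further $O(m)$. There are $Nmk$ functions \eqref{gadget}, and each involves at most $2Q^{1-1/k}$ of the $\phi_{i,a,l}$. The total is $O(dQm+kNm^2Q^{1-1/k})$, which gives the stated bound.

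\emph{Interpolation.} Fix $l$ and let $|x-x_j|\leq h$. In \eqref{priority}, the point $x_i$ appears with the index $l_i=l$ if $y_i=1$, and with $l_i=k+1-l$ otherwise. Let $s_0$ be the least $s$ for which $V_{j,l_j}^s$ is nonempty. It exists because $\mu_j^m\geq2\tau$. All of the functions $\phi_{j,a,l_j}$ equal $1$ at $x$, so $g_{j,l_j}^{s_0}(x)=1$, while $g_{j,l_j}^s=0$ for $s<s_0$.

Now let $i\neq j$, $s\leq s_0$ and $a\in V_{i,l_i}^s$. Then $\mu_{i,a}^s\geq\tau$, while $\mu_j^{s-1}<2\tau$ by the choice of $s_0$. So \eqref{scores} forces $|\pi_a(x_i-x_j)|_\infty\geq\tau$. It follows that
$$|\pi_a(x-x_i)|_\infty\geq\tau-\omega/2\geq(k+1)\omega,$$
and hence $\phi_{i,a,l_i}(x)=0$. Every block $J^*$ used in $g_{i,l_i}^s$ contains such an $a$, so $g_{i,l_i}^s(x)=0$. Formula \eqref{priority} now gives $G_l(x)=G_l^{s_0}(x)=(1+y_j)/2$. This proves \eqref{fit}.

\emph{Stability.} Let $X,X'\in\mathcal{X}_N$ satisfy $\max_i|x_i-x_i'|\leq h$. We indicate the dataset in square brackets. For $l<k$, the choice of $h$ gives
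$$V_{i,l}^s[X]\subset V_{i,l+1}^s[X'],\qquad\phi_{i,a,l}[X]\leq\phi_{i,a,l+1}[X'].$$
Thus every block $J^*\in\mathcal{T}_l$ chosen for $g_{i,l}^s[X]$ is among the blocks over which the maximum in $g_{i,l+1}^s[X']$ is taken. The corresponding minimum there is over a subset of $J^*$. Therefore
$$g_{i,l}^s[X]\leq g_{i,l+1}^s[X'].$$
The same holds with $X$ and $X'$ exchanged, so we also have
$$1-g_{i,k+1-l}^s[X]\leq1-g_{i,k-l}^s[X'].$$
Downward induction on $s$ in \eqref{priority} shows that $G_l[X]\leq G_{l+1}[X']$ for $l<k$. Summing these inequalities, we obtain
\begin{equation}
    f_{X,y}-f_{X',y}\leq\frac2k\left(G_k[X]-G_1[X']\right)\leq\frac2k
\end{equation}
on all of $\mathbb{R}^d$. Exchanging $X$ and $X'$ proves \eqref{stable} with $\epsilon=2/k$.
\end{proof}

\section{Proof of the Robustness Lower Bound}\label{robust-section}
Theorem \ref{robust-theorem} follows from Lemma \ref{counting-lemma} with a single network. The reason is that a network which separates two almost tangent balls must record where they almost touch.

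\begin{proof}[Proof of Theorem \ref{robust-theorem}]
    Let $n=\lfloor N/2\rfloor$ and $b_i=\frac{i}{2n}e_1$ as before. We use Lemma \ref{counting-lemma} with $K=k=1$, the level $t_1=1$, and
    $$\eta=\sqrt\kappa,\qquad r=\delta,\qquad T=\lfloor1/(2\sqrt\kappa)\rfloor.$$

    Choose the first $d-1$ coordinates of vectors $w_1,\dots,w_n$ arbitrarily in $[0,\delta/(2\sqrt d)]$, and choose the last coordinates so that $|w_i|=(1+\kappa)\delta/2$. Give the points $b_i$ the label $-1$ and the points $b_i+\delta w_i/|w_i|$ the label $+1$. If $N$ is odd, add $-e_1$ with either label. This dataset lies in $\mathcal{X}_N$ because $\delta\leq1/(3N)$. Let $f$ be the network given by the hypothesis.

    The point $c_i=b_i+w_i$ is at distance $(1-\kappa)\delta/2$ from a point with label $+1$. So it lies in one of the polyhedra $\mathcal{P}(s,1)$ of $f$. Let $q_i$ be the point of this polyhedron closest to $b_i$. Since $f(q_i)\geq1$, we have $|q_i-b_i|\geq(1-\kappa)\delta/2$. The first part of \eqref{projection} then gives
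    \begin{equation}
        |q_i-c_i|^2\leq|b_i-c_i|^2-|b_i-q_i|^2\leq\kappa\delta^2.
    \end{equation}
    By the second part, $q_i$ is the orthogonal projection of $b_i$ onto a flat of $f$. Let $\mathcal{F}_i$ consist of $d$ copies of this flat. The minimizer of \eqref{decode} is $p_i=q_i+\frac{\eta}{d+\eta}(b_i-q_i)$. Since $|b_i-q_i|\leq|w_i|\leq\delta$, it satisfies
    $$|p_i-b_i|\leq\delta,\qquad|p_i-c_i|\leq2\sqrt\kappa\,\delta\leq\delta/T.$$

    Suppose that $P\leq(d-1)n/2$. Comparing volumes in the first $d-1$ coordinates of each point, we get from Lemma \ref{counting-lemma} that
    \begin{equation}
        \left(\frac{\delta}{2\sqrt d}\right)^{(d-1)n}\leq\left(e^{C_0dn}T\right)^{(d-1)n/2}\left(\frac{3\delta}{T}\right)^{(d-1)n}.
    \end{equation}
    This says that $T\leq36d\,e^{C_0dn}$, which is false for $\kappa<e^{-CdN}$ with $C$ large. Hence $P>(d-1)n/2\geq Nd/12$.
\end{proof}

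\end{document}
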